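\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\h}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{On Strong NP-Hardness of $L_1/L_2$ Minimization: A Short Proof by One Rounding Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Tao, Zhang and Zhao states that the constrained and unconstrained $L_1/L_2$ models are strongly NP-hard, for nonnegative and for signed variables. We prove all four cases with one linear system and one elementary inequality. The system fixes one coordinate at a large value, which brings the optimal ratio below $\sqrt2$. At that level negative entries give no advantage, and rounding any nearly optimal point decides an instance of one-in-three satisfiability. The argument also closes a gap in the original treatment of signed variables. With other constants, it covers the $L_p/L_q$ models for all $0<p\le 1<q<+\infty$.
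\end{abstract}

\begin{IEEEkeywords}
Norm ratio, sparse recovery, global optimization, strong NP-hardness
\end{IEEEkeywords}

\section{Introduction}

Sparse recovery asks for a solution of an underdetermined system $A\h x=\h b$ with few nonzero entries. Minimizing their number is NP-hard \cite{Nat}, so the count is usually replaced by a continuous measure of sparsity. The $L_1$ norm is the standard convex choice. A popular nonconvex choice \cite{YEX,RWDL}, which shares the scale invariance of the count, is
\[
R(\h x):=\frac{\|\h x\|_1}{\|\h x\|_2}.
\]
It leads to the constrained model
\begin{equation}\label{con}
\min_{\h x\in\mathcal X}\ R(\h x)\quad\text{subject to}\quad A\h x=\h b
\end{equation}
and to the unconstrained model
\begin{equation}\label{uncon}
\min_{\h x\in\mathcal X}\ \gamma R(\h x)+\frac12\|A\h x-\h b\|_2^2 .
\end{equation}
Here $A\in\R^{m\times n}$, $\h b\ne\h 0$, $\gamma>0$, and $\mathcal X$ is $\R^n_+$ or $\R^n$.

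\subsection{Motivation and related works}

For the separable penalty $\|\h x\|_p^p$ with $0<p<1$, strong NP-hardness is due to Ge, Jiang and Ye \cite{GJY} in the constrained case and to Chen, Ge, Wang and Ye \cite{CGWY} in the unconstrained case.

Tao, Zhang and Zhao \cite{TZZ} adapted these reductions to \eqref{con} and \eqref{uncon}, and stated the $L_p/L_q$ analogues without detailed proofs. We know of no other proof of their theorem. Their argument for \eqref{con} with $\mathcal X=\R^n_+$ is short and complete. For \eqref{uncon}, however, their lower bound uses an equation that is only penalized. For $\mathcal X=\R^n$, the claimed lower bound is false (Example~\ref{ex}).

The work closest in technique is that of Ouyang and Yates \cite{OY}. They reduce the partition problem to minimizing the difference $\|\h x\|_1-\tau\|\h x\|_2$ under linear equations, with signed variables and $1/\sqrt2\le\tau<\sqrt2$, and they also treat a penalized version. The same threshold $\sqrt2$ governs our proof. Bhattiprolu \cite{Bha} recently showed that the norm ratio over a linear subspace is hard to approximate within almost polynomial factors, unless NP has randomized quasipolynomial algorithms. That reduction is randomized and much more involved. Its homogenization step also uses a heavily weighted extra coordinate.

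Several other ingredients are known. We take the encoding of binary variables by pairs with sum one from \cite{GJY,TZZ}. Enforcing integrality by maximizing a norm is classical; see \cite{MS}. Passing from a ratio to a difference is Dinkelbach's device \cite{Din}, applied to $L_1/L_2$ in \cite{WYRL}. The influence of $\ker A$ on the infimum of \eqref{con} is analyzed in \cite{ZYP}.

\subsection{This paper}

We ask whether a single short argument can handle both models and both choices of $\mathcal X$. The obstacle is a pair $(u_i,1-u_i)$ with $u_i\notin[0,1]$. Moving $u_i$ a distance $\alpha$ out of this interval adds $2\alpha$ to the $L_1$ norm and at most $\sqrt2\alpha$ to the $L_2$ norm. Such a move can lower a ratio that exceeds $\sqrt2$, but it always raises a ratio below $\sqrt2$. We therefore add one coordinate and fix it at a value large enough to bring the ratio below $\sqrt2$. The resulting estimate tolerates a small residual in the equations, so it settles the unconstrained model as well.

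\subsection{Our contributions}

\begin{itemize}
\item We derive all four $L_1/L_2$ hardness statements of \cite{TZZ} from one reduction, for every fixed $\gamma>0$. No optimality conditions are used, and signed variables need no separate treatment.
\item The reduction has an inverse-polynomial gap, so approximate minimization to that accuracy is also hard.
\item We prove the $L_p/L_q$ statements of \cite{TZZ} by the same argument.
\end{itemize}

\subsection{Organization}

Section~\ref{pre} fixes notation and proves the rounding inequality. Section~\ref{main} proves the hardness of \eqref{con} and \eqref{uncon}. Section~\ref{pq} treats general exponents, and Section~\ref{dis} compares the proof with the original one.

\section{Preliminary}\label{pre}

\subsection{Notations}

We write $\h e$ for an all-ones vector and $\h e_i$ for the $i$-th unit vector. The \emph{rounding} of $\h u\in\R^k$ is the vector $\h z\in\{0,1\}^k$ with $z_i=1$ exactly when $u_i\ge1/2$. Put
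\[
g_\tau(\h x):=\|\h x\|_1-\tau\|\h x\|_2 .
\]
For $\h x\neq\h 0$, the conditions $R(\h x)\le\tau$ and $g_\tau(\h x)\le0$ are equivalent. Any nonnegative value may be assigned to $R(\h 0)$.

A model is \emph{strongly NP-hard} if solving it globally is NP-hard even when the entries of $A$ and $\h b$ are integers bounded by a polynomial in $m+n$. The only complexity result we use is the NP-completeness of one-in-three satisfiability without negations \cite{Sch}, \cite[Problem LO4]{GJ}:
\begin{quote}
Given $B\in\{0,1\}^{\ell\times k}$ with exactly three ones in each row, is there $\h z\in\{0,1\}^k$ with $B\h z=\h e$?
\end{quote}
We call $B$ \emph{satisfiable} if the answer is yes.

\subsection{A preparatory lemma}

For $\h u\in\R^k$, define
\[
\phi(\h u):=(4k,\ \h u,\ \h e-\h u)\in\R^{2k+1}.
\]
For every binary $\h z$ we have
\[
\|\phi(\h z)\|_1=5k,\qquad \|\phi(\h z)\|_2=r:=\sqrt{16k^2+k},\qquad R(\phi(\h z))=\rho:=\frac{5k}{r}.
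\]
Note that $4k<r<5k$, so $1<\rho<5/4$.

\begin{lemma}\label{round}
Let $1\le\tau\le4/3$, and let $\h z$ be the rounding of $\h u\in\R^k$. Then
\[
g_\tau(\phi(\h u))-g_\tau(\phi(\h z))\ \ge\ \frac{\|\h u-\h z\|_1}{10k}.
\]
\end{lemma}

\begin{proof}
Let $w_i$ be the point of $[0,1]$ nearest to $u_i$. Put $\alpha=\|\h u-\h w\|_1$ and $\beta=\|\h w-\h z\|_1$, so that $\|\h u-\h z\|_1\le\alpha+\beta$. For each $i$,
\[
|u_i|+|1-u_i|=1+2|u_i-w_i|,\qquad
w_i^2+(1-w_i)^2\le\max\{w_i,1-w_i\}=1-|w_i-z_i|.
\]
Summing over $i$ gives $\|\phi(\h u)\|_1=5k+2\alpha$ and $\|\phi(\h w)\|_2^2\le r^2-\beta$. Since $\phi(\h u)-\phi(\h w)=(0,\h u-\h w,\h w-\h u)$, the triangle inequality yields
\[
\|\phi(\h u)\|_2\le\sqrt{r^2-\beta}+\sqrt2\,\alpha\le r-\frac{\beta}{2r}+\sqrt2\,\alpha .
\]
Hence
\[
g_\tau(\phi(\h u))-g_\tau(\phi(\h z))\ge(2-\sqrt2\,\tau)\alpha+\frac{\tau\beta}{2r}\ge\frac{\alpha+\beta}{10k},
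\]
because $2-4\sqrt2/3>1/10$ and $r<5k$.
\end{proof}

\section{Hardness of $L_1$ over $L_2$ minimization}\label{main}

Given $B$, let $A_0\h x=\h b_0$ denote the following system in $\h x=(t,\h u,\h v)\in\R\times\R^k\times\R^k$:
\begin{equation}\label{sys}
t=4k,\qquad \h u+\h v=\h e,\qquad B\h u=\h e .
\end{equation}
It always has the nonnegative solution $\phi(\h e/3)$. If $B\h z=\h e$ for a binary $\h z$, then $\phi(\h z)$ is a nonnegative solution with ratio $\rho$. The next lemma gives a converse that makes no assumption on signs. Set $\varepsilon:=1/(200k^2)$.

\begin{lemma}\label{sound}
Suppose that $\h x=(t,\h u,\h v)$ satisfies $\|A_0\h x-\h b_0\|_2\le\varepsilon$ and $R(\h x)\le\rho+\varepsilon$. Then the rounding $\h z$ of $\h u$ satisfies $B\h z=\h e$.
\end{lemma}

\begin{proof}
Take $\tau=\rho+\varepsilon<4/3$, so that $g_\tau(\h x)\le0$. The vector $\h x-\phi(\h u)=(t-4k,\h 0,\h u+\h v-\h e)$ has at most $2k$ nonzero entries, each of modulus at most $\varepsilon$. Therefore
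\[
g_\tau(\phi(\h u))\le g_\tau(\h x)+(1+\tau)\,2k\varepsilon\le5k\varepsilon .
\]
Also $g_\tau(\phi(\h z))=-\varepsilon r\ge-5k\varepsilon$. Lemma~\ref{round} now gives $\|\h u-\h z\|_1\le100k^2\varepsilon=1/2$, and so
\begin{equation}\label{last}
\|B\h z-\h e\|_\infty\le\|\h z-\h u\|_1+\|B\h u-\h e\|_\infty\le\tfrac12+\varepsilon<1 .
\end{equation}
Since $B\h z-\h e$ is an integer vector, it is zero.
\end{proof}

\subsection{Strong NP-hardness of the constrained model}

\begin{theorem}\label{thcon}
For $\mathcal X=\R^n_+$ and for $\mathcal X=\R^n$, model \eqref{con} is strongly NP-hard.
\end{theorem}

\begin{proof}
Use the data $(A_0,\h b_0)$, whose entries are integers between $0$ and $4k$. If $B$ is satisfiable, the optimal value is at most $\rho$, and by Lemma~\ref{sound} every global minimizer yields a solution of $B\h z=\h e$ by rounding. Otherwise, the same lemma shows that every feasible point has ratio greater than $\rho+\varepsilon$. Thus either the optimal value or a global minimizer decides whether $B$ is satisfiable.
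\end{proof}

\subsection{Strong NP-hardness of the unconstrained model}

\begin{theorem}\label{thuncon}
Fix any $\gamma>0$. For $\mathcal X=\R^n_+$ and for $\mathcal X=\R^n$, model \eqref{uncon} is strongly NP-hard.
\end{theorem}

\begin{proof}
Use the data $(LA_0,L\h b_0)$ with $L=2\lceil\gamma\rceil/\varepsilon$. Their entries are integers of size $O(k^3)$, and the objective is
\[
F(\h x)=\gamma R(\h x)+\frac{L^2}{2}\|A_0\h x-\h b_0\|_2^2 .
\]
If $B\h z=\h e$ for a binary $\h z$, then $F(\phi(\h z))=\gamma\rho$. Conversely, suppose that $F(\h x)\le\gamma(\rho+\varepsilon)$. Both terms of $F$ are nonnegative and $\rho+\varepsilon\le2$, so
\[
R(\h x)\le\rho+\varepsilon,\qquad \|A_0\h x-\h b_0\|_2^2\le4\gamma/L^2\le\varepsilon^2 .
\]
By Lemma~\ref{sound}, rounding yields a solution of $B\h z=\h e$. Again, either the optimal value or a global minimizer decides whether $B$ is satisfiable.
\end{proof}

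This completes the proof for $L_1/L_2$. The following remarks record further properties of the instances.

\begin{remark}[Finite precision]\label{gap}
The two answers are separated by a gap of $\varepsilon$ in \eqref{con} and $\gamma\varepsilon$ in \eqref{uncon}. The number $\theta=\varepsilon\lceil\rho/\varepsilon\rceil$ lies in $[\rho,\rho+\varepsilon)$, and it is computable by integer arithmetic because $\rho^2$ is rational. So the decision versions, with thresholds $\theta$ and $\gamma\theta$ for rational $\gamma$, are strongly NP-hard too.
\end{remark}

\begin{remark}[Attainment]\label{att}
Both minima are attained. Indeed, $R(\phi(\h e/3))\le5/4$, so in either model a point at least as good as $\phi(\h e/3)$ satisfies $g_{5/4}(\h x)\le0$ and $\|A_0\h x-\h b_0\|_2\le\varepsilon$. As in Lemma~\ref{sound}, $g_{5/4}(\phi(\h u))\le5k\varepsilon$, and Lemma~\ref{round} bounds $\h u$. All such points therefore lie in a compact set on which $t\ge1$ and the objective is continuous.
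\end{remark}

\begin{remark}[The regime $m\ll n$]\label{wide}
We may append polynomially many copies of the first column to $A_0$. To see this, let $1\le\tau\le4/3$, and take two entries of $\h x$ that belong to copies of this column. Replace the one of larger modulus by their sum, and the other, of modulus $\mu$, by zero. The residual is unchanged. If the entries had opposite signs, $\|\h x\|_1$ falls by $2\mu$ and $\|\h x\|_2$ by at most $\sqrt2\mu$. Otherwise, $\|\h x\|_1$ is unchanged and $\|\h x\|_2$ does not fall. In both cases $g_\tau$ does not increase. Repeating this step removes the extra entries, so Lemma~\ref{sound}, both theorems and Remark~\ref{att} remain valid.
\end{remark}

\section{Hardness of $L_p$ over $L_q$ minimization}\label{pq}

Fix $0<p\le1<q<+\infty$. Throughout this section,
\[
R(\h x):=\frac{\|\h x\|_p}{\|\h x\|_q},\qquad g_\tau(\h x):=\|\h x\|_p-\tau\|\h x\|_q .
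\]
We use the standard inequalities $\|\h x\|_p\ge\|\h x\|_1\ge\|\h x\|_q$ and $\|\h x+\h y\|_p^p\le\|\h x\|_p^p+\|\h y\|_p^p$, together with the reverse Minkowski inequality \cite[Section 2.11]{HLP}:
\begin{equation}\label{mink}
\|\h x+\h y\|_p\ge\|\h x\|_p+\|\h y\|_p\qquad\text{if } x_iy_i\ge0\text{ for all } i .
\end{equation}

The role of $\sqrt2$ is now played by $2^{1-1/q}$. Fix constants $1<\tau_0<\tau_1<2^{1-1/q}$ and an integer $C\ge2$ with $(1+2/C)^{1/p}\le\tau_0$. In the definition of $\phi$ and in \eqref{sys}, replace $4k$ by
\[
M:=(Ck)^{\lceil1/p\rceil}.
\]
For $\h w\in[0,1]^k$ we then have $1\le R(\phi(\h w))\le(M^p+2k)^{1/p}/M\le\tau_0$. As before, $r:=\|\phi(\h z)\|_q\le2M$ and $\rho:=R(\phi(\h z))\le\tau_0$ do not depend on the binary vector $\h z$. The constants $\kappa,c,D,K$ below depend only on $p$ and $q$.

\begin{lemma}\label{roundpq}
There is a constant $\kappa>0$ such that, for $1\le\tau\le\tau_1$ and every $\h u\in\R^k$ with rounding $\h z$,
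\[
g_\tau(\phi(\h u))-g_\tau(\phi(\h z))\ge\kappa M^{1-q}\|\h u-\h z\|_1 .
\]
\end{lemma}

\begin{proof}
Define $\h w,\alpha,\beta$ as in Lemma~\ref{round}. The vector $\phi(\h u)-\phi(\h w)=(0,\h u-\h w,\h w-\h u)$ is negative only where the nonnegative vector $\phi(\h w)$ vanishes. By \eqref{mink} and $w_i^p+(1-w_i)^p\ge1$,
\[
\|\phi(\h u)\|_p\ge\|\phi(\h w)\|_p+2\alpha\ge\|\phi(\h z)\|_p+2\alpha .
\]
Convexity gives $s^q+(1-s)^q\le1-cs$ on $[0,1/2]$, where $c=2-2^{2-q}>0$. Apply this with $s=|w_i-z_i|$, and use the concavity of the $q$-th root:
\[
\|\phi(\h u)\|_q\le(r^q-c\beta)^{1/q}+2^{1/q}\alpha\le r-\frac{c\beta}{q\,r^{q-1}}+2^{1/q}\alpha .
\]
Since $r\le2M$, we may take $\kappa=\min\{2-2^{1/q}\tau_1,\ c/(q2^{q-1})\}$.
\end{proof}

\begin{lemma}\label{soundpq}
For a sufficiently large integer constant $D$, Lemma~\ref{sound} holds in the present setting with $\varepsilon:=D^{-1}M^{-\lceil(q+1)/p\rceil}$. Moreover, $\rho+\varepsilon\le\tau_1$.
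\end{lemma}

\begin{proof}
Choose $K\ge1$ such that
\[
(s+\eta)\frac{(1+\eta)^{1/p}}{1-\eta}\le s+K\eta\qquad\text{for } 1\le s\le2,\ \ 0\le\eta\le\tfrac12 .
\]
This is possible because the left side is smooth on this rectangle and equals $s$ at $\eta=0$. Now put $\eta=2k\varepsilon^p$. Since $k\le M$, we have $2\varepsilon\le\eta\le2D^{-p}M^{-q}$. Take $D$ so large that $\eta\le1/2$ and $\tau_0+K\eta\le\tau_1$ for all $k$. In particular, $\rho+\varepsilon\le\tau_1$.

Let $\h x$ satisfy the hypotheses of Lemma~\ref{sound}. Then $\|\h x-\phi(\h u)\|_p^p\le\eta$ and $\|\h x-\phi(\h u)\|_q\le\eta$, while $\|\h x\|_p\ge\|\h x\|_q\ge t\ge1$. Hence
\begin{equation}\label{pert}
R(\phi(\h u))\le R(\h x)\frac{(1+\eta)^{1/p}}{1-\eta}\le\rho+K\eta=:\tau .
\end{equation}
Thus $g_\tau(\phi(\h u))\le0$ and $g_\tau(\phi(\h z))=-K\eta r$. Lemma~\ref{roundpq} gives
\[
\|\h u-\h z\|_1\le\frac{2K\eta M^q}{\kappa}\le\frac{4K}{\kappa D^p},
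\]
which is at most $1/2$ for large $D$. We conclude by \eqref{last}.
\end{proof}

\begin{theorem}\label{thpq}
Fix $0<p\le1<q<+\infty$ and $\gamma>0$. For $\mathcal X=\R^n_+$ and for $\mathcal X=\R^n$, models \eqref{con} and \eqref{uncon} with $R(\h x)=\|\h x\|_p/\|\h x\|_q$ are strongly NP-hard.
\end{theorem}

\begin{proof}
The integers $M$, $1/\varepsilon$ and $L=2\lceil\gamma\rceil/\varepsilon$ are fixed polynomials in $k$, and $\rho+\varepsilon\le2$. The proofs of Theorems~\ref{thcon} and~\ref{thuncon} therefore apply, with Lemma~\ref{soundpq} in place of Lemma~\ref{sound}.
\end{proof}

The gap is again inverse-polynomial. Remark~\ref{att} carries over: for points with $R(\h x)\le\tau_0$ and residual at most $\varepsilon$, the estimate in \eqref{pert} gives $R(\phi(\h u))\le\tau_1$, and Lemma~\ref{roundpq} bounds $\h u$.

Remark~\ref{wide} carries over for $1\le\tau\le\tau_1$. Merging entries of opposite signs lowers $\|\h x\|_p$ by at least $2\mu$, by \eqref{mink}, and lowers $\|\h x\|_q$ by at most $2^{1/q}\mu$. Any other merge neither raises $\|\h x\|_p$ nor lowers $\|\h x\|_q$.

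\section{Discussion and conclusion}\label{dis}

We return to $p=1$ and $q=2$. The following example shows what happens without the large coordinate.

\begin{example}\label{ex}
Let $\h a=(a_1,\dots,a_N)^\top$, with $N\ge6$, be a 3-partition instance with target sum $T$. The reductions in \cite[Theorems 5 and 7]{TZZ} use a matrix variable $X\in\R^{N\times N/3}$, read as a vector, and the equations
\[
X\h e=\h e,\qquad \h a^\top X=T\h e^\top .
\]
They rest on the bound $R(X)\ge\sqrt N$, which is valid for nonnegative solutions. The matrix $X_0$ with all entries $3/N$ is a solution. So is $X_0+sH$ for every real $s$, where
\[
H=(a_2\h e_1-a_1\h e_2)(\h e_1-\h e_2)^\top .
\]
Since $H$ has four nonzero entries, $R(X_0+sH)\to R(H)\le2<\sqrt N$ as $s\to\infty$. With signed variables the bound thus fails on every such instance, whether or not a 3-partition exists. These points have zero residual, so the corresponding bound for the unconstrained model fails too.
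\end{example}

The example affects only the argument in \cite{TZZ}. The hardness statements themselves are true, by Theorems~\ref{thcon}--\ref{thpq}. Once one coordinate holds the ratio below $\sqrt2$, Lemma~\ref{round} controls negative and fractional entries together, and one scaling of the equations passes from the constrained to the unconstrained model. The bounds on local minimizers in \cite{TZZ} are a separate topic, and we neither use nor reprove them.

\end{document}
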